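# Point Identification of Polynomial Nonseparable Models using Binary Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much nonlinearity a binary instrument can identify in a nonseparable triangular model whose first-stage distribution functions do not cross. Ishihara (2021) obtains point identification when the structural function is monotone and locally flat, or concave and locally linear. We show that, on the same interval, this pattern extends to locally quadratic and cubic functions and then fails. Quartic quantile models are always identified under his assumptions, whereas quintic models need not be. Our main result determines when such failures occur. Polynomial quantile models of arbitrary and unknown degree are identified if and only if no nonconstant rational function of the regressor is left unchanged by the instrument. This condition is observable and holds for every linear first stage with a relevant instrument. The coefficients need only be continuous in the quantile index.

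## 1 Introduction

We study the triangular system

$$Y=g(X,\epsilon),\qquad X=h(Z,\eta). \tag{1}$$

The regressor $X$ is continuously distributed, the instrument $Z$ is binary, and each equation is strictly increasing in its scalar unobservable. Let $\pi(x)$ be the value of the regressor under $Z=1$ for a unit whose value under $Z=0$ is $x$. The data determine this map.

D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify $g$ by iterating $\pi$ toward a fixed point, which is a crossing of the two first-stage distribution functions. An instrument that moves every unit in the same direction, such as a cash transfer, provides no crossing. For that case, Ishihara (2021) derives bounds under monotonicity or concavity. His bounds collapse to a point when $g$ is flat or linear, respectively, on an interval spanning two steps of $\pi$. In particular, he identifies the model

$$Y=\theta_0(\epsilon)+\theta_1(\epsilon)X+\dots+\theta_d(\epsilon)X^d \tag{2}$$

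when $d=1$.

It is natural to ask what comes after flat and linear. One might expect that nothing does, since the instrument assigns each unit only two values of $X$, and two points determine only a line. We obtain three results to the contrary.

1. If the $k$th derivative of $g$ in $x$ does not change sign, and vanishes over $n\ge2$ steps of $\pi$, then $g$ is identified whenever $k\le 2n$. This bound is sharp. On Ishihara's interval, the restrictions that work are exactly those of orders one to four (Theorem 1).
2. Model (2) is identified in every degree, even when the degree is unknown, if and only if no nonconstant rational function $r$ satisfies $r\circ\pi=r$ (Theorem 2). This is our main result.
3. For any finite list of continuous regressors and regular coefficients, identification holds if and only if it holds in the location-scale submodels (Theorem 3).

Earlier results on nonlinear specifications need more from the instrument or restrict the form of endogeneity. Florens et al. (2008) and Imbens and Newey (2009) use continuous instruments. Masten and Torgovitsky (2016) and Newey and Stouli (2018) allow discrete instruments and multidimensional random coefficients. Their rank condition requires at least as many instrument values as coefficients (Newey and Stouli, 2018, Theorem 5), so a binary instrument reaches only $d=1$. Theorem 2 shows that this limit disappears when heterogeneity is scalar.

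Newey and Stouli (2021) combine nonlinear terms with a binary instrument by specifying how the control variable enters. Chernozhukov et al. (2024) restrict the copula of the unobservables, and Caetano and Escanciano (2021) use covariates. Torgovitsky (2017) estimates finite-dimensional versions of (1), and Gunsilius (2023) extends the crossing argument to multivariate models. We use no crossing, no covariates, and no model for the dependence between $\epsilon$ and $\eta$.

Section 2 states the assumptions, and Section 3 describes the identification problem. Section 4 presents the results, Section 5 applies them to common designs, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

Both values of $Z$ have positive probability. Write $\mathcal X_z=h(z,(0,1))$ and $\mathcal X=\mathcal X_0\cup\mathcal X_1$.

**Assumption 1.** $Z$ is independent of $(\epsilon,\eta)$, and $\epsilon$ and $\eta$ are each uniform on $(0,1)$.

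**Assumption 2.** The function $g$ is continuous on $\mathcal X\times(0,1)$ and strictly increasing in its second argument. Each $h(z,\cdot)$ is continuous and strictly increasing.

**Assumption 3.** $F_{\epsilon|\eta}(e|v)$ is continuous on $(0,1)^2$ and strictly increasing in $e$.

Under these assumptions, $\pi(x)=F^{-1}_{X|Z}(F_{X|Z}(x|0)|1)$ is an increasing homeomorphism from $\mathcal X_0$ onto $\mathcal X_1$, and $\pi(h(0,v))=h(1,v)$. We often write $\pi x$ for $\pi(x)$. Only Theorem 1 uses the next assumption.

**Assumption 4.** $F_{X|Z}(x|0)<F_{X|Z}(x|1)$ on $\mathcal X$. The intervals $\mathcal X_z=(\underline x_z,\overline x_z)$ are bounded, with $\underline x_1<\underline x_0<\overline x_1<\overline x_0$.

Assumptions 1–4 are implied by Assumptions 1–5 of Ishihara (2021). He also requires that the conditional support of $Y$ not depend on $X$. We do not need this, although all our counterexamples satisfy it.

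Two structural functions are *equivalent* if they belong to structures that satisfy Assumptions 1–3 and generate the same distribution of $(Y,X,Z)$. We say that $g$ is *identified in* a class if no other member of the class is equivalent to it.

For a finite-dimensional space $\mathcal V$ of continuous functions on $\mathcal X$, let $\mathcal G(\mathcal V)$ be the class of structural functions with $g(\cdot,e)\in\mathcal V$ for every $e$. Let $\mathcal V_d$ be the space of polynomials of degree at most $d$, where $d\ge1$. Model (2) is then $\mathcal G(\mathcal V_d)$.

## 3 Basic idea of identification

We start from the control function argument of D'Haultfœuille and Février (2015) and Torgovitsky (2015), in the following form.

**Proposition 1.** *Let $g$ and $\tilde g$ be equivalent.*

*(i) For each $x\in\mathcal X$, $g(x,\cdot)$ and $\tilde g(x,\cdot)$ have the same range.*

*(ii) For all $e,t$ and $x\in\mathcal X_0$, the function $g(\cdot,e)-\tilde g(\cdot,t)$ has the same sign (positive, negative or zero) at $x$ and at $\pi x$.*

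*(iii) If every $\tilde g(\cdot,t)$ equals some $g(\cdot,e)$, then $\tilde g=g$.*

Thus, whenever a competing quantile curve meets a true one, it meets it again at every point of the same $\pi$-orbit.

### 3.1 Invariants and failure of identification

An *invariant pair* in $\mathcal V$ consists of linearly independent $A,B\in\mathcal V$ such that

$$A(x)B(\pi x)=A(\pi x)B(x)\qquad\text{for all }x\in\mathcal X_0. \tag{3}$$

It is *positive* if $A>0$ on $\mathcal X$. Equation (3) says that the instrument does not change $B(X)/A(X)$ for any unit. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *Let $(A,B)$ be a positive invariant pair and let $C\in\mathcal V$. Under Assumptions 1–3, $g(x,e)=C(x)+A(x)\Phi^{-1}(e)$ is equivalent to a different function of the form $C(x)+B(x)+A(x)F^{-1}(e)$.*

In an additive model the converse is elementary, because the difference of two equivalent regression functions is $\pi$-invariant. In the nonseparable model, a competing curve passes through a continuum of true curves, and there is no evident invariant. The task is to produce one.

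### 3.2 Equivalent models as pairs of curves

Fix a positive continuous weight $w$ on $\mathcal X$ that makes every member of $\mathcal V$ integrable. Put $\ell(f)=\int fw$ and $\|f\|=\int|f|w$. We index quantile curves by their value of $\ell$.

A *twin pair* consists of an open interval $J$ and maps $P,Q:J\to\mathcal V$ with the following properties, where $R_{a,b}=P_a-Q_b$.

- **(T1)** $\ell(P_\tau)=\ell(Q_\tau)=\tau$, and $P_\tau(x)$ and $Q_\tau(x)$ are nondecreasing in $\tau$ for each $x\in\mathcal X$.
- **(T2)** $\delta(\tau)=\|P_\tau-Q_\tau\|$ is positive on $J$ and tends to zero at each finite endpoint of $J$.
- **(T3)** $R_{a,b}(x)R_{a,b}(\pi x)\ge0$ for all $a,b\in J$ and $x\in\mathcal X_0$.

The inequalities are weak so that they survive limits. By (T1), $\|P_a-P_{a'}\|=|a-a'|$, and likewise for $Q$. By (T1) and (T2), no $R_{a,b}$ is the zero function.

Call $x\in\mathcal X_0$ *ordinary* if, for both $z=x$ and $z=\pi x$, the functions $\tau\mapsto P_\tau(z)$ and $\tau\mapsto Q_\tau(z)$ are strictly increasing and have the same range. Varying $a$ in (T3) shows that

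$$R_{a,b}(x)=0\ \Longrightarrow\ R_{a,b}(\pi x)=0\qquad\text{for ordinary }x. \tag{4}$$

**Lemma 1.** *If $g\ne\tilde g$ are equivalent members of $\mathcal G(\mathcal V)$, there is a twin pair for which every point is ordinary and $P$ is an increasing reparametrization of $e\mapsto g(\cdot,e)$ on a subinterval of $(0,1)$.*

**Lemma 2.** *Suppose that the ordinary points of a twin pair are dense in $\mathcal X_0$. If one of the curves is $C^1$ and its derivative tends to $A$ at the right endpoint of $J$, then there is an invariant pair $(A,B)$.*

## 4 Point identification

### 4.1 Higher-order shape restrictions

A continuous function is *$k$-convex* if its $k$th distributional derivative is nonnegative, and *$k$-concave* if that derivative is nonpositive. Let $\mathcal S_k$ be the class of structural functions for which each $g(\cdot,e)$ is $k$-convex or $k$-concave. Monotonicity and concavity correspond to $k=1,2$. Prudence and temperance correspond to $k=3,4$.

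**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that $\pi^n(\tilde x)$ exists for some $\tilde x$ and some $n\ge2$.*

*(i) Let $1\le k\le2n$ and $g\in\mathcal S_k$. If each $g(\cdot,e)$ is a polynomial of degree less than $k$ on $[\pi^n(\tilde x),\tilde x]$, then $g$ is identified in $\mathcal S_k$.*

*(ii) Every member of $\mathcal G(\mathcal V_{2n})$ is identified in that class.*

*(iii) For each $n\ge2$, there is a first stage satisfying these hypotheses for which (i) fails for every $k\ge2n+1$, and (ii) fails with $\mathcal V_{2n+1}$ in place of $\mathcal V_{2n}$.*

In (i), the competing functions need not be polynomial anywhere, so the researcher need not know the interval.

Assumption 4 always permits $n=2$, with the interval $[\pi(x),\pi^{-1}(x)]$ for any $x\in\mathcal X_0\cap\mathcal X_1$. The cases $k=1,2$ then give the identification statements in Theorems 3 and 4 of Ishihara (2021). The same interval suffices for $k=3,4$ but not for $k=5$. Similarly, four is the largest degree for which his assumptions alone identify (2).

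The proof counts zeros, as in the theory of Chebyshev systems (Karlin and Studden, 1966). A competing curve must meet some true curve at least $2n+1$ times, counting multiplicity. In the counterexample, a Chebyshev polynomial is $\pi$-invariant.

### 4.2 Polynomial models of arbitrary degree

Counting zeros gives nothing beyond degree $2n$. The next theorem shows that failure of identification is nevertheless exceptional.

A *rational invariant* of $\pi$ is a nonconstant real rational function $B/A$ satisfying (3). Its degree is $\max(\deg A,\deg B)$ in lowest terms. Let $m$ be the least degree of a rational invariant, with $m=\infty$ if there is none. Then $\mathcal V_d$ contains an invariant pair exactly when $d\ge m$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $d<m$, every member of $\mathcal G(\mathcal V_d)$ is identified in that class.*

*(ii) If $d\ge2m$, some member is not. The same is true for $d\ge m$ if some invariant of degree $m$ has a denominator that is positive on $\mathcal X$.*

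*Consequently, every member of $\bigcup_d\mathcal G(\mathcal V_d)$ is identified in that union if and only if $\pi$ has no rational invariant.*

The condition involves only the distribution of $(X,Z)$. The theorem requires no differentiability of $\pi$ or of the coefficients, and no moment or tail condition. The supports $\mathcal X_0$ and $\mathcal X_1$ may be unbounded or even disjoint.

Lemma 2 would prove (i) if the coefficient path had a limiting direction, but the path may oscillate indefinitely. We therefore suppose that a twin pair exists without an invariant, and argue in three steps.

First, both curves must solve analytic differential equations. Second, rescaling toward an endpoint yields a recurrent twin pair, and the algebraic equations satisfied by that pair have a continuous symmetry. This passage from recurrence to symmetry is borrowed from the theory of algebraic group actions (Furstenberg, 1976; Zimmer, 1984). Third, Lüroth's theorem converts the symmetry into a rational invariant, which is a contradiction.

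### 4.3 General regressors

Let $\mathcal V$ be spanned by linearly independent continuous functions $p=(p_1,\dots,p_K)^\top$, and write $g(x,e)=p(x)^\top\theta(e)$. Call $g$ *regular* if:

- $\theta$ is $C^1$ and $p^\top\dot\theta(e)>0$ on $\mathcal X$ for each $e$;
- $\dot\theta(e)/|\dot\theta(e)|$ has a limit $\bar\theta$ as $e\to1$, and $p^\top\bar\theta>0$ on $\mathcal X$.

Similar tail conditions appear in extremal quantile regression (Chernozhukov, 2005).

**Theorem 3.** *Under Assumptions 1–3, every regular member of $\mathcal G(\mathcal V)$ is identified in $\mathcal G(\mathcal V)$ if and only if $\mathcal V$ contains no positive invariant pair.*

The competing functions need not be regular.

**Remark 1.** For regular $g$, Theorem 3 gives the exact degree at which (2) ceases to be identified. Without regularity, Theorem 2 leaves the degrees $m\le d<2m$ undecided when $m$ is finite and no invariant of degree $m$ has a positive denominator.

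## 5 Checking the condition in common designs

**Example 1 (Linear first stages).** Let $X=\beta_0+\beta_1Z+(1+\beta_2Z)\nu(\eta)$, where $\nu$ is continuous and strictly increasing, $\beta_2>-1$, and $(\beta_1,\beta_2)\ne0$. Then $\pi$ is an increasing affine map other than the identity. A rational invariant would be constant along an infinite orbit of this map, which is impossible. Hence $m=\infty$, and (2) is identified in every degree.

Simulation 2 of Ishihara (2021) has such a first stage and a structural function that is quadratic in $x$. He reports bounds under concavity. By Theorem 1, a sign restriction on the third derivative point identifies that function.

**Example 2 (Cash transfers).** Let $X$ be log expenditure, and suppose that a transfer, received when $Z=0$, raises expenditure by $c>0$. Then $\pi(x)=\log(\exp(x)-c)$. Equation (3) would make $\pi$ an algebraic function. Its derivative $\exp(x)/(\exp(x)-c)$ would then be algebraic too, which is false. Again $m=\infty$.

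**Example 3 (Splines).** Let $\pi(x)=x-c$, and let $\mathcal V$ consist of linear splines on a bounded interval with knots spaced $c/2$ apart. Then $\mathcal V$ contains a zigzag function $B$ of period $c$, and $(1,B)$ is a positive invariant pair. Identification therefore fails for this spline model, although the same instrument identifies polynomial models of every degree.

## 6 Conclusions

Point identification with a non-crossing binary instrument extends well beyond flat and linear structural functions. For shape restrictions, $n\ge2$ steps of the first-stage map guarantee identification exactly up to order $2n$. For polynomial quantile models of unrestricted degree, the only obstruction is a rational function of the regressor that the instrument leaves unchanged. These are identification results, and they do not establish rates of estimation.

## Appendix 1: Proofs

**Proof of Proposition 1.** Let $v=F_{X|Z}(x|z)$. The law of $Y$ given $(X,Z)=(x,z)$ is the image of $F_{\epsilon|\eta}(\cdot|v)$ under $g(x,\cdot)$. It is weakly continuous in $x$, so the data determine it at every $x\in\mathcal X_z$. The interior of its support is the range of $g(x,\cdot)$, which proves (i).

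Its distribution function is strictly increasing on that range. Hence $g(x,e)-\tilde g(x,t)$ has the sign of $F_{\epsilon|\eta}(e|v)-F_{\tilde\epsilon|\tilde\eta}(t|v)$. The points $(x,0)$ and $(\pi x,1)$ have the same $v$, which proves (ii).

If $\tilde g(\cdot,t)=g(\cdot,e)$, then $t=\Pr(Y\le\tilde g(X,t))=\Pr(Y\le g(X,e))=e$, which proves (iii). ∎

**Proof of Proposition 2.** By (3), $B(X)/A(X)=s(\eta)$, where $s(v)=(B/A)(h(0,v))$. Put $U=\Phi^{-1}(\epsilon)-s(\eta)$, so that
$$Y=C(X)+B(X)+A(X)U.$$
The function $F_{U|\eta}(u|v)=F_{\epsilon|\eta}(\Phi(u+s(v))|v)$ is continuous and strictly increasing in $u$. So is the marginal distribution function $F$ of $U$. The structure with $\tilde\epsilon=F(U)$ therefore satisfies Assumptions 1–3. Its structural function differs from $g$ because $B/A$ is not constant. ∎

**Proof of Lemma 1.** The maps $e\mapsto\ell(g(\cdot,e))$ and $t\mapsto\ell(\tilde g(\cdot,t))$ are continuous and strictly increasing. By Proposition 1(i) and monotone convergence, they have the same range $J^*$. Use them to reparametrize $g$ and $\tilde g$ as curves $P$ and $Q$ on $J^*$. At a finite endpoint of $J^*$, both curves converge, and their limits agree by Proposition 1(i).

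By Proposition 1(iii), the open set $\{\tau:P_\tau\ne Q_\tau\}$ is nonempty. Let $J$ be one of its components. Then (T1) and (T2) hold, and (T3) follows from Proposition 1(ii). The ranges at each $x$ agree, since each endpoint of $J$ is either an endpoint of $J^*$ or a point where $P=Q$. ∎

**Proof of Lemma 2.** By symmetry, assume $\dot Q\to A$ at the right endpoint $\beta$. Put $\Delta_\tau=P_\tau-Q_\tau$. Choose a sequence $\tau\to\beta$ along which $\Delta_\tau/\|\Delta_\tau\|$ converges, and call the limit $B$. Since $\ell(A)=1$, $\ell(B)=0$ and $\|B\|=1$, the functions $A$ and $B$ are linearly independent.

Fix an ordinary $x$, and define $\psi=\psi(\tau)$ by $Q_\psi(x)=P_\tau(x)$. Then $\psi\to\beta$, so $Q_\psi-Q_\tau=(\psi-\tau)S_\tau$ with $S_\tau\to A$. By (4), $\Delta_\tau$ agrees with $(\psi-\tau)S_\tau$ at both $x$ and $\pi x$. Hence
$$S_\tau(x)\Delta_\tau(\pi x)=S_\tau(\pi x)\Delta_\tau(x).$$
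Dividing by $\|\Delta_\tau\|$ and passing to the limit gives (3) at $x$. Continuity extends it to $\mathcal X_0$. ∎

**Proof of Theorem 1.** We use two classical facts about a $k$-convex function $f$ on an open interval (Karlin and Studden, 1966; Curry and Schoenberg, 1966). First, $f$ is $C^1$ if $k\ge3$. Second, its divided difference at $z_0\le\dots\le z_k$ is the integral, against the measure $f^{(k)}$, of a B-spline that is positive on $(z_0,z_k)$ and zero outside $[z_0,z_k]$. Double nodes are allowed when $k\ge3$. It follows that if $f$ vanishes at these nodes, with multiplicity, then $f^{(k)}=0$ on $(z_0,z_k)$, and hence $f=0$ on $[z_0,z_k]$.

*Step 1: counting zeros.* Put $x_j=\pi^j(\tilde x)$. Every $\pi$-orbit meets $[x_1,x_0]$. Indeed, the iterates of a point above $x_0$ decrease. They cannot stay above $x_0$, because their limit would be a fixed point. The first iterate not exceeding $x_0$ is larger than $x_1$. Points below $x_1$ are handled with $\pi^{-1}$.

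Let $\tilde g$ be an equivalent member of the class, and fix $t$. Choose $e$ with $g(x_0,e)=\tilde g(x_0,t)$, and put $f=\tilde g(\cdot,t)-g(\cdot,e)$. By Proposition 1(ii), $f$ vanishes at $x_0,\dots,x_n$.

If $f$ also vanishes in $(x_1,x_0)$, it vanishes in each of the $n$ gaps, giving $2n+1$ distinct zeros. Otherwise $f$ has one weak sign on $[x_1,x_0]$, and therefore on all of $\mathcal X$. If $f$ is differentiable, each $x_j$ is then a double zero.

*Step 2: identification.* In (ii), $f$ is a polynomial of degree at most $2n$ with at least $2n+1$ zeros, so $f=0$.

In (i), we can select $k+1$ zeros in $[x_n,x_0]$ that include both endpoints. For $k\le2$, the points $x_j$ suffice. For $k\ge3$, $f$ is $C^1$ and Step 1 supplies them. Subtract from $\tilde g(\cdot,t)$ the polynomial that equals $g(\cdot,e)$ on $[x_n,x_0]$. The difference is $k$-convex or $k$-concave and agrees with $f$ on that interval. By the facts above, $f=0$ there, and Proposition 1(ii) gives $f=0$ on $\mathcal X$.

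In both cases, Proposition 1(iii) gives $\tilde g=g$.

*Step 3: sharpness.* Put $q=2n+1$ and $\kappa=2\arccos(-1)/q$, and let
$$h(z,v)=\cos\big(\kappa\{z+(n-\tfrac12)(1-v)\}\big).$$
In the coordinate $\arccos(x)/\kappa$, the two supports are $(0,n-\frac12)$ and $(1,n+\frac12)$, and $\pi$ adds one. Thus Assumption 4 holds, and $\pi^n(\tilde x)$ exists for $\tilde x=\cos(\kappa/4)$.

The Chebyshev polynomial $T_q$, defined by $T_q(\cos\vartheta)=\cos q\vartheta$, is $\pi$-invariant. By Proposition 2, $g(x,e)=\Phi^{-1}(e)$ is equivalent to $T_q(x)+F^{-1}(e)$. The latter has degree $q$ and is $k$-convex for every $k\ge q$. ∎

**Proof of Theorem 2(ii).** Let $B/A$ be an invariant of degree $m$ in lowest terms. Then $(A^2+B^2,AB)$ is a positive invariant pair in $\mathcal V_{2m}$. If $A>0$ on $\mathcal X$, then $(A,B)$ is one in $\mathcal V_m$. Proposition 2 applies in both cases.

Part (i) is proved in Appendix 2. The last statement of the theorem follows from (ii), and from (i) applied to the larger of the degrees of two equivalent functions. ∎

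**Proof of Theorem 3.** The function $g$ in Proposition 2 is regular, which proves necessity. Conversely, suppose that a regular $g$ is not identified. In the twin pair of Lemma 1, $\dot P=p^\top\dot\theta/\ell(p^\top\dot\theta)$. By regularity, this converges to a positive function at the right endpoint, whether that endpoint corresponds to $e<1$ or to $e=1$. Lemma 2 then gives a positive invariant pair. ∎

## Appendix 2: Proof of Theorem 2(i)

Throughout this appendix, $\mathcal V=\mathcal V_d$ contains no invariant pair. By Lemma 1, it suffices to show that no twin pair exists. Dots denote derivatives in the curve parameter, and $R'_{a,b}$ is the derivative in $x$. We begin with three observations.

**(F1)** Consider equations $f(\pi x)=\lambda(x)f(x)$, one for each $x$ in a dense subset of $\mathcal X_0$. Any two solutions in $\mathcal V$ satisfy (3). Hence the solution space has dimension at most one, and some $d$ of the equations are linearly independent.

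**(F2)** If $x$ and $\pi x$ are roots of $R_{a,b}$, and $\dot P_a$ and $\dot Q_b$ exist, then
$$\dot P_a(x)\dot Q_b(\pi x)=\dot P_a(\pi x)\dot Q_b(x).$$
To see this, apply (T3) at $(a+t\alpha,b+t\beta)$, divide by $t^2$, and let $t\to0$. This gives two linear forms in $(\alpha,\beta)$ whose product is nonnegative, so they are linearly dependent.

**(F3)** If $R_{a,b}$ changes sign at $x\in\mathcal X_0$, then $\pi x$ is a root, by (T3). Call $(a,b,x)$ a *simple crossing* if $x$ and $\pi x$ are both simple roots. A simple crossing persists for nearby $(a,b)$, with roots $x(a,b)$ and $\pi x(a,b)$.

Lemmas 3 and 4 apply to every twin pair. They also hold with $P$ and $Q$ exchanged.

**Lemma 3.**

*(a) All but countably many points of $\mathcal X_0$ are ordinary.*

*(b) There is a countable set $N\subset J$ with the following property. For $b\notin N$ and any open interval $I\subset\mathcal X_0$, there are open intervals $I'\subset I$ and $J'\subset J$ such that $R_{a,b}$ changes sign in $I'$ for every $a\in J'$, and no point of $I'$ is a root for two different values of $a$.*

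*(c) There is a dense set of values $b$, called typical, for which the following points are dense in $\mathcal X_0$: those $x$ that belong to a simple crossing $(a,b,x)$ at which $\dot P_a$ exists and $\dot P_a(x)\ne0$.*

**Proof.** (a) Call $(x,y)$ a *plateau* of $P$ if $P_a(x)=y$ on a nondegenerate interval of $a$. Then $x$ is a root of the nonzero polynomial $P_{a'}-P_a$ for some rational $a<a'$ in that interval. So $P$ has countably many plateaus, and so does $Q$.

At a finite endpoint of $J$, the curves have a common limit. At an infinite endpoint, $|P_a(x)|\to\infty$ for all but at most $d$ points $x$, since otherwise interpolation would bound $P_a$. The same holds for $Q$. This proves (a).

(b) Let $N$ consist of the endpoints of the intervals $\{b:Q_b(x)=y\}$, as $(x,y)$ ranges over the plateaus of $P$. Fix $b\notin N$, and let $q$ be a limit point of $(Q_{b+t}-Q_b)/t$ as $t\to0$. Since $\ell(q)=1$, we can choose $I'\subset I$ such that $q$ has no root in $I'\cup\pi I'$.

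If $x\in I'$ were a root for two values of $a$, then $(x,Q_b(x))$ would be a plateau of $P$. Because $b\notin N$, the function $Q_\cdot(x)$ would be constant near $b$. This would give $q(x)=0$, which is excluded.

Each ordinary point is a root of $R_{a,b}$ for some $a$, and each $R_{a,b}$ has finitely many roots. Hence there are ordinary $x_1,x_2\in I'$ that are roots for values $a_1<a_2$. For $a\in J'=(a_1,a_2)$, we have $R_{a,b}(x_1)>0>R_{a,b}(x_2)$.

(c) The degree of $R_{a,b}$ and its number of distinct complex roots are bounded, integer-valued and lower semicontinuous. They are therefore locally constant on a dense open set $\mathcal O\subset J^2$. Call $b$ typical if $b\notin N$ and $\{a:(a,b)\in\mathcal O\}$ is dense. Such $b$ are dense by Baire's theorem.

On $\mathcal O$, each root has locally constant multiplicity. It is thus a simple root of a fixed derivative of $R_{a,b}$, and so is locally Lipschitz in $(a,b)$. Let $\xi$ be a multiple root at $(a,b)\in\mathcal O$, and let $\xi_t$ be the corresponding root at $(a,b+t)$. Then
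$$(Q_{b+t}-Q_b)(\xi_t)=R_{a,b}(\xi_t)=O(t^2),$$
so $q(\xi)=0$.

For typical $b$, choose $a\in J'$ with $(a,b)\in\mathcal O$. By (F3) and the choice of $I'$, the sign change in $I'$ is a simple crossing. Its root is locally Lipschitz and injective in $a$. Its derivative $-\dot P_a(x)/R'_{a,b}(x)$ therefore cannot vanish almost everywhere. ∎

**Lemma 4.** *The curve $Q$ is $C^1$. Near each $b_0\in J$, both $Q$ and $\dot Q$ are analytic functions of $(b-b_0)^{1/M}$ for some odd $M$.*

In particular, $Q$ is analytic outside a discrete set. The following *identity principle* also holds: a polynomial in $(Q_b,\dot Q_b)$ either vanishes on all of $J$ or has isolated zeros.

**Proof.** *Step 1: $Q$ is analytic near each typical $b_0$.* By Lemma 3(c) and (F1), there are $d$ simple crossings $(a_i,b_0,x_i)$ for which the following linear equations in $f$ are independent:
$$\dot P_{a_i}(x_i)f(\pi x_i)=\dot P_{a_i}(\pi x_i)f(x_i).$$
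For $F\in\mathcal V$ near $Q_{b_0}$, replace $x_i$ and $\pi x_i$ by the nearby roots of $P_{a_i}-F$. The resulting equations define a line $L(F)\subset\mathcal V$ that depends analytically on $F$.

By (F2) and (F3), $\dot Q_b\in L(Q_b)$ for almost every $b$ near $b_0$. Since $\ell(\dot Q_b)=\|\dot Q_b\|=1$, the functional $\ell$ is nonzero on $L(Q_{b_0})$. Thus the Lipschitz curve $Q$ solves an analytic differential equation near $b_0$, and is analytic there. By symmetry, $P$ is analytic on a dense open set.

*Step 2: a criterion at other points.* We show that the conclusion holds at $b_0$ under the following condition: for a dense set of ordinary $x$, the curve $P$ is analytic at the solution $a$ of $P_a(x)=Q_{b_0}(x)$.

Subtract $Q_{b_0}$ from both curves and shift the parameter, so that $b_0=0$ and $Q_0=0$. Let $q$ be a limit point of $Q_b/b$ as $b\to0$. Discard the finitely many $x$ with $q(x)q(\pi x)=0$.

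For each remaining $x$, the strictly increasing analytic function $P_\cdot(x)$ has a zero of odd order $\mu$. It is therefore the $\mu$th power of an analytic local coordinate. By (4), for small $b$, $Q_b(\pi x)$ is an analytic function of $Q_b(x)^{1/\mu}$. That function vanishes to order exactly $\mu$, because $q(\pi x)/q(x)$ is finite and nonzero. Hence
$$Q_b(\pi x)=Q_b(x)\,k_x\big(Q_b(x)^{1/\mu}\big)$$
with $k_x$ analytic near zero. Every limit point $f$ of $Q_b/b$ satisfies $\ell(f)=1$ and $f(\pi x)=k_x(0)f(x)$. By (F1), $Q_b/b\to q$.

Choose $d$ points $x_i$ that give independent equations. Let $M$ be the product of their orders $\mu_i$, and put $b=\sigma^M$. Then $f=Q_b/b$ solves
$$\ell(f)=1,\qquad f(\pi x_i)=f(x_i)\,k_{x_i}\big(\sigma^{M/\mu_i}f(x_i)^{1/\mu_i}\big),\quad i=1,\dots,d.$$
This system is analytic near $(f,\sigma)=(q,0)$, and its Jacobian in $f$ is invertible there. So $f$ is analytic in $\sigma$. The conclusion follows from $Q=\sigma^Mf$ and $\dot Q=f+(\sigma/M)\,df/d\sigma$.

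*Step 3: the criterion always holds.* First let $b_0\notin N$. In Lemma 3(b), $P$ is analytic at uncountably many $a\in J'$. These give distinct roots in $I'$, so one of the roots is ordinary. Step 2 therefore applies at $b_0$.

It follows that $Q$, and by symmetry $P$, is analytic outside a countable set. Now let $b_0$ be arbitrary. The countably many $a$ at which $P$ is not analytic account for only countably many roots $x$. So Step 2 applies again. ∎

The next lemma uses two published results.

- A continuous self-map of a nonempty compact metric space has a recurrent point (Birkhoff's recurrence theorem).
- When a real algebraic group $G$ acts algebraically on a variety, its orbits of real points are locally closed. The map from $G/H$ onto the orbit of a point with stabilizer $H$ is then a homeomorphism (Zimmer, 1984, Theorems 3.1.3 and 2.1.14).

**Lemma 5.** *If a twin pair exists, then there is one with the following property. Let $\mathcal Z\subset\mathcal V\times\mathcal V$ be the real Zariski closure of $\{(Q_b,\dot Q_b):b\in J\}$. Then*
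$$(Q_b+cW_b,\dot Q_b)\in\mathcal Z\qquad\text{for all }b\in J\text{ and }|c|<1,$$
*where either $W_b=A$ for a fixed $A\ne0$ (the translation case) or $W_b=Q_b$ (the dilation case).*

**Proof.** *Step 1: a recurrent pair.* Let $G$ be the group of maps $f\mapsto\alpha f+C$ with $\alpha\ne0$ and $C\in\mathcal V$. Those with $\alpha>0$ carry twin pairs to twin pairs, after reparametrization by $\ell$. Call a pair *normalized* if $0\in J$, $Q_0=0$ and $\delta(0)=1$.

Give a normalized pair a new time $s$, defined by $d\tau/ds=\delta(\tau)$ and $\tau(0)=0$. Since $\delta$ is 2-Lipschitz and satisfies (T2), the map $s\mapsto\tau(s)$ sends $\mathbb R$ onto $J$. Moreover $|\log\delta(\tau(s))|\le2|s|$, and in the new time both curves have speed $\delta$. By the Arzelà–Ascoli theorem, normalized pairs form a relatively compact set under locally uniform convergence in $s$.

This set is also closed. Monotonicity, (T3), the bounds on $\delta$, and the identity $\ell(P)=\ell(Q)=\int_0^s\delta$ all pass to the limit. If an endpoint of the limiting interval is finite, the integral converges in that direction, so $\delta$ tends to zero there.

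Shifting $s$ by one and normalizing again is a continuous self-map of this compact set. Its $n$th iterate applies
$$\gamma_n f=\frac{f-Q_{\tau(n)}}{\delta(\tau(n))}.$$
Take a recurrent pair. Along a subsequence $n\to\infty$, its images $(P^n,Q^n)$ under $\gamma_n$ converge to $(P,Q)$. The convergence is locally uniform in $s$, and hence in $\tau\in J$. Either $\|Q_{\tau(n)}\|\to\infty$ or $\delta(\tau(n))\to0$, so $\gamma_n$ leaves every compact subset of $G$.

*Step 2: $\dot Q^n_b\to\dot Q_b$ for every typical $b$.* All the curves are $C^1$ by Lemma 4. Pass to a subsequence along which $\dot Q_b^n\to q$, and let $(a_0,b,x_0)$ be a simple crossing of $(P,Q)$.

For $a$ near $a_0$ and large $n$, the polynomial $P^n_a-Q^n_b$ has a simple root $x_n=x_n(a)$ that converges uniformly to $x=x(a,b)$. By (F2) and (F3),
$$\dot P^n_a(x_n)\dot Q^n_b(\pi x_n)=\dot P^n_a(\pi x_n)\dot Q^n_b(x_n).$$
This equation is linear in $\dot P^n_a$, with uniformly convergent coefficients. Also $\dot P^n\to\dot P$ weakly in $L^2$ near $a_0$. Hence $\dot P_a(x)q(\pi x)=\dot P_a(\pi x)q(x)$ for almost every such $a$, and by continuity at $a_0$. The polynomial $\dot Q_b$ solves the same equations. Lemma 3(c) and (F1) give $q=\dot Q_b$.

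*Step 3: the symmetry.* Let $\mathcal I$ be the space of polynomials of degree at most $D$ that vanish on $\mathcal Z$, with $D$ large enough that they define $\mathcal Z$. Let $G$ act on $\mathcal V\times\mathcal V$ through the first coordinate. It then acts algebraically on the Grassmannian containing $\mathcal I$.

The members of $\gamma_n\mathcal I$ vanish on the curve $(Q^n,\dot Q^n)$. By Step 2 and the density of typical values, every limit point of $\gamma_n\mathcal I$ is contained in $\mathcal I$. It has the same dimension, so $\gamma_n\mathcal I\to\mathcal I$.

If the stabilizer $H$ of $\mathcal I$ were finite, the homeomorphism quoted above would confine $\gamma_n$ to a compact set. So $H$ is an infinite algebraic group, and it contains a nontrivial one-parameter subgroup. This subgroup preserves $\mathcal Z$. It consists either of translations or of dilations about some $O\in\mathcal V$. In the latter case, subtract $O$ from both curves. ∎

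**Proof of Theorem 2(i).** Suppose that a twin pair exists, and take the one given by Lemma 5. We use standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 3). We also use Lüroth's theorem: every field strictly larger than $\mathbb C$ and contained in $\mathbb C(x)$ is generated by one rational function.

*Step 1: excluding degenerate curves.* No arc of $Q$ lies in a real algebraic curve. Otherwise all of $Q$ would lie in it, by the identity principle. Since $\ell(Q_b)=b$, the curve $Q$ would follow a single semialgebraic branch near the right endpoint. Its bounded derivative would then have a limit, and Lemma 2 would give an invariant pair.

We deduce the following statement.

> **(D)** Let $H\neq0$ be a rational function, and let $i\ge0$ and $j\ge1$ be integers. There is no interval of $b$ on which $\dot Q_b^{\,j}=\kappa_bHQ_b^{\,i}$ for scalars $\kappa_b$.

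Suppose that there is such an interval, and choose $b_0$ in it with $Q_{b_0}\ne0$.

If $i\ne j$, choose distinct $z_0,\dots,z_d\in\mathcal X$ at which $H$ and $Q_{b_0}$ are finite and nonzero, and put $y_k=Q_b(z_k)$. Near $b_0$,
$$\dot y_k|y_k|^{-i/j}=|\kappa_bH(z_k)|^{1/j}.$$
Each $|y_k|^{1-i/j}$ is therefore an affine function of $|y_0|^{1-i/j}$. This places an arc of $Q$ in an algebraic curve.

If $i=j$, then $\dot Q_b/Q_b=\lambda_bH_1$, where $H_1=\dot Q_{b_0}/Q_{b_0}$ and $\lambda$ is continuous with $\lambda_{b_0}=1$. On an interval of $x$, this gives $Q_b/Q_{b_0}=\exp(H_1\int_{b_0}^b\lambda)$. The exponential of a nonconstant rational function is not rational. So $H_1$ is constant, and an arc of $Q$ lies in a line. Both cases are impossible, which proves (D).

*Step 2: a rational function at each crossing.* Fix an open interval $I_0\subset\mathcal X_0$. Take a typical $b$ with $W_b\ne0$. By Lemma 3(c) and (F2), there is a simple crossing with $x\in I_0$ such that $\dot P_a$, $\dot Q_b$ and $W_b$ are all nonzero at both $x$ and $\pi x$.

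These conditions are open. Choose an open rectangle $U\subset J^2$ on which they hold, both curves are analytic, and $P_a\ne0$. On $U$, the roots $x(a,b)$ and $\pi x(a,b)$ are analytic, and both partial derivatives of $x(a,b)$ are nonzero. Hence $\pi$ is analytic on the open interval $I=x(U)\subset I_0$.

By the identity principle, $\mathcal Z$ is irreducible and every arc of $(Q,\dot Q)$ is Zariski dense in it. We may also take $U$ such that $(Q_b,\dot Q_b)$ is always a nonsingular point of $\mathcal Z$.

Fix $(a,b)\in U$. For $F$ near $Q_b$, let $\xi(F)$ and $\xi'(F)$ be the roots of $P_a-F$ near $x$ and $\pi x$. The function
$$\Psi(F,f)=\dot P_a(\xi(F))\,f(\xi'(F))-\dot P_a(\xi'(F))\,f(\xi(F))$$
is analytic and semialgebraic. By (F2), it vanishes on an arc of $(Q,\dot Q)$. It must then vanish on a neighborhood of $(Q_b,\dot Q_b)$ in $\mathcal Z$. Otherwise its zero set there would be semialgebraic of lower dimension, and could not contain a Zariski dense arc.

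Define the rational functions
$$\rho=R_{a,b}/W_b,\qquad \omega=\dot P_a/\dot Q_b.$$
For small $c$, let $x_c$ and $x_c'$ be the two roots for $F=Q_b+cW_b$. Then $\rho(x_c)=\rho(x_c')=c$. Lemma 5 and the vanishing of $\Psi$ give $\omega(x_c)=\omega(x'_c)$.

By Lüroth's theorem, $\mathbb C(\rho,\omega)=\mathbb C(r)$ for some $r=r_{a,b}$ with $1\le\deg r\le\deg\rho\le d$. We regard $r$ as a map of the Riemann sphere. It is a rational expression in $\rho$ and $\omega$, so $r(x_c)=r(x'_c)$ for all but finitely many small $c$. Letting $c\to0$ gives
$$r_{a,b}(x(a,b))=r_{a,b}(\pi x(a,b)). \tag{A.1}$$

*Step 3: invariance on $I$.* We claim that
$$R_{a,b}(z)W_b(\pi z)=R_{a,b}(\pi z)W_b(z)\qquad\text{for all }z\in I\text{ and }a,b\in J. \tag{A.2}$$

Suppose that this fails at some $z_0\in I$. By the identity principle in each variable, the equation at $z_0$ defines a proper analytic subset of $U$. By (D), so does the condition that $\omega^j$ be a constant multiple of $(P_a/Q_b)^i$, for each $0\le i\le d$ and $1\le j\le d$. Choose a compact nondegenerate rectangle $U'\subset U$ that avoids these finitely many sets.

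For $(a,b)\in U'$, the function $\omega$ is nonconstant. Also $r_{a,b}$ is not $\pi$-invariant on $I$, because $\rho$ is not. By analyticity, $r_{a,b}(z)=r_{a,b}(\pi z)$ has only finitely many solutions in the compact set $x(U')$.

Put $W^*_a=A$ in the translation case and $W^*_a=P_a$ in the dilation case. Let $S_b$ consist of $\infty$ and the complex roots of $W_b\dot Q_b$. Let $S_a^*$ consist of $\infty$ and the complex roots of $W^*_a\dot P_a$. Define

- $E$ as the set of $(a,b)\in U'$ for which $S_b$ contains two distinct fibers of $r_{a,b}$;
- $E^*$ as the set of $(a,b)\in U'$ for which $S^*_a$ contains two distinct fibers of $r_{a,b}$.

Two fibers and their multiplicities determine a rational function up to a Möbius transformation of its values. So for fixed $b$, only finitely many functions $r_{a,b}$ occur in $E$, up to such transformations. By (A.1), each of them permits finitely many values of $x(a,b)$, and hence finitely many $a$. Thus $E$ has finitely many points for each fixed $b$. Likewise, $E^*$ has finitely many points for each fixed $a$.

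These two sets cannot cover $U'$. To see this, take distinct $b_1,b_2,\dots$, and choose $a$ outside the countable union of the corresponding sections of $E$. Only finitely many of the points $(a,b_k)$ lie in $E^*$.

Fix $(a,b)\in U'\setminus(E\cup E^*)$. The pole sets of $\rho$ and $\omega$ are nonempty unions of fibers of $r$, and both lie in $S_b$. They must therefore be one and the same fiber, $\Gamma_\infty$.

Next put $\rho^*=R_{a,b}/W_a^*$. It equals $\rho$ in the translation case and $\rho/(1+\rho)$ in the dilation case. The poles of $\rho^*$ and the zeros of $\omega$ lie in $S_a^*$, so they too form one and the same fiber, $\Gamma_0$. The zeros and poles of $\omega$ are disjoint, so $\Gamma_0\ne\Gamma_\infty$.

In the translation case, this contradicts $\rho^*=\rho$.

In the dilation case, normalize $r$ to have its zeros at $\Gamma_0$ and its poles at $\Gamma_\infty$. Both $P_a/Q_b=1+\rho$ and $\omega$ have zero set $\Gamma_0$ and pole set $\Gamma_\infty$. They are therefore constant multiples of $r^j$ and $r^i$, respectively, with $1\le i,j\le d$. Then $\omega^j$ is a constant multiple of $(P_a/Q_b)^i$, contrary to the choice of $U'$. This proves (A.2).

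*Step 4: conclusion.* Every open interval in $\mathcal X_0$ contains an interval on which (A.2) holds. By continuity, it holds on all of $\mathcal X_0$. For $(a,b)\in U$, the nonzero polynomial $R_{a,b}$ vanishes at $x(a,b)$ and $W_b$ does not, so the two are linearly independent. They form an invariant pair in $\mathcal V_d$, contradicting $d<m$. ∎

## References

Bochnak, J., M. Coste, and M.-F. Roy (1998): *Real Algebraic Geometry*, Springer.

Caetano, C. and J. C. Escanciano (2021): "Identifying multiple marginal effects with a single instrument," *Econometric Theory*, 37.

Chernozhukov, V. (2005): "Extremal quantile regression," *Annals of Statistics*, 33.

Chernozhukov, V., I. Fernández-Val, S. Han, and K. Wüthrich (2024): "Estimating causal effects of discrete and continuous treatments with binary instruments," arXiv:2403.05850.

Curry, H. B. and I. J. Schoenberg (1966): "On Pólya frequency functions IV: The fundamental spline functions and their limits," *Journal d'Analyse Mathématique*, 17.

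D'Haultfœuille, X. and P. Février (2015): "Identification of nonseparable triangular models with discrete instruments," *Econometrica*, 83.

Florens, J.-P., J. J. Heckman, C. Meghir, and E. Vytlacil (2008): "Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects," *Econometrica*, 76.

Furstenberg, H. (1976): "A note on Borel's density theorem," *Proceedings of the American Mathematical Society*, 55.

Gunsilius, F. (2023): "A condition for the identification of multivariate models with binary instruments," *Journal of Econometrics*, 235. With corrigendum and addendum, arXiv:2607.01429.

Imbens, G. W. and W. K. Newey (2009): "Identification and estimation of triangular simultaneous equations models without additivity," *Econometrica*, 77.

Ishihara, T. (2021): "Partial identification of nonseparable models using binary instruments," *Econometric Theory*, 37. arXiv:1707.04405.

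Karlin, S. and W. J. Studden (1966): *Tchebycheff Systems*, Interscience.

Masten, M. A. and A. Torgovitsky (2016): "Identification of instrumental variable correlated random coefficients models," *Review of Economics and Statistics*, 98.

Newey, W. K. and S. Stouli (2018): "Heterogenous coefficients, discrete instruments, and identification of treatment effects," arXiv:1811.09837, version of November 2018.

Newey, W. K. and S. Stouli (2021): "Control variables, discrete instruments, and identification of structural functions," *Journal of Econometrics*, 222.

Torgovitsky, A. (2015): "Identification of nonseparable models using instruments with small support," *Econometrica*, 83.

Torgovitsky, A. (2017): "Minimum distance from independence estimation of nonseparable instrumental variables models," *Journal of Econometrics*, 199.

Zimmer, R. J. (1984): *Ergodic Theory and Semisimple Groups*, Birkhäuser.
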